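\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\frB}{\mathfrak{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Dissipation of Non-Minimal Dynamics in Stochastic Input-Output Representations of Nonlinear Systems}
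\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An input-output model with a long memory has dynamics that the underlying system does not have. For linear systems, these non-minimal dynamics are stable if the model is selected by the Moore-Penrose inverse. We prove a counterpart that needs neither linearity nor small noise. The model is the conditional law of the next input-output sample given the last $N$ samples, and it is simulated by recursive sampling, inputs included. For any state-space system driven by independent noise, we measure the Hellinger distance from the law of the simulated window to the laws that the system can produce. From time $N$ on, its squares sum to at most $N^2$ times the relative entropy of the initial window with respect to the data. No stability, observability, smoothness, or mixing is assumed. Model errors, measured in relative entropy along the simulation, enter with gain $2N^2$. Both factors are optimal up to a constant. For bounded signals in white Gaussian measurement noise, the exact model obeys a bound that is uniform over all initial windows and polynomial in $N$ and the signal-to-noise ratio. Unlike in the linear case, the guarantee does not extend to arbitrary feedback: we construct an exact model and an initial law for which recovery takes $O(N^2\log N)$ steps under every fixed input sequence, but exponentially many under a static feedback.
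\end{abstract}

\begin{IEEEkeywords}
Data-driven control, system identification, nonlinear systems, stochastic systems.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Data-driven simulation predicts the output of an unknown plant from its last $N$ inputs and outputs \cite{DDsimul}, and many data-driven controllers use this window as a state \cite{DeePC,formulas}. Since the order of the plant is rarely known, $N$ is taken large. Most windows are then not trajectories of the plant, and noise-free data do not tell the model what to do with them. We call the motion of the model among such windows its \emph{non-minimal dynamics}. If they are unstable, a model that fits the data perfectly can leave the behavior of the plant and never return.

For linear time-invariant (LTI) plants, Lee, Jo, Shim, D\"orfler, and Kim \cite{Lee} showed that the non-minimal modes can lie anywhere, and that the minimum-norm predictor of each output places them inside the unit circle. Their guarantee survives sufficiently small noise if the data matrix is truncated to its true rank. For sums of exponentials the phenomenon goes back to Kumaresan \cite{Kumaresan}, and it is related to the stability of autoregressions fitted to stationary covariances \cite{Whittle}.

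The same difficulty is well documented for nonlinear plants. Delay models have spurious Lyapunov exponents, which may be positive \cite{Sauer,Berry}, and their extra dimensions can make a learned simulator diverge even as its fit improves \cite{Zhang}. Noise in the training data is a common remedy \cite{Wikner,Zhang,Liu}. Its effect has been explained for linear dynamics \cite{Floryan}, and locally through small-noise expansions \cite{Liao,Tomonaga}. Error bounds that are uniform in time are available when the model or the optimal filter forgets its initial condition \cite{Yellin,Kara}. Forgetting, however, is not what \cite{Lee} establishes. There the plant may be unstable, and only the \emph{non-minimal part} of the initial condition dies out. To our knowledge, no global statement of this kind is known for general nonlinear systems at a fixed noise level.

We prove such a statement for the optimal probabilistic predictor with memory $N$, that is, the conditional law of the next input-output sample given the current window. In the linear case, its mean tends to the minimum-norm predictor as white measurement noise vanishes. The results are as follows.
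\begin{enumerate}
\item For every state-space system driven by independent noise, recursive sampling from this predictor obeys a dissipation inequality. The storage is the relative entropy of the window with respect to the data, and it pays for the squared distance to the system's behavior with gain $N^2$. Errors in the model or in the input law, measured along the simulation, enter with gain $2N^2$ (Theorem~\ref{thm:main}).
\item If the initial law has a bounded density with respect to the data, the exact model leaves any set of windows that the system produces with probability at most $\delta$ from every state. The rate is $\cos(\pi/(N+1))+2\sqrt\delta$, provided that this number is below one (Theorem~\ref{thm:recovery}).
\item For bounded signals in white Gaussian measurement noise, the dissipation bound for the exact model holds from every initial window. This covers an explicit predictor computed from a finite record, and it yields a nonlinear stabilizability result (Corollaries~\ref{cor:global} and~\ref{cor:stab}).
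\item The gains are optimal up to a constant, and the rate is optimal as $\delta\to0$ (Theorem~\ref{thm:tight}). A feedback that differs from the one in the experiment can, on the other hand, delay recovery exponentially, even for an exact model (Theorem~\ref{thm:trap}).
\end{enumerate}

The closest precedent that we know is the theorem of Chen, Lov\'asz, and Pak \cite{CLP} that lifting a Markov chain reduces its mixing time at most to about the square root; see also \cite{Eberle}. A stationary plant can be viewed as a lifting of its window model, and our factor $N^2$ has the same origin. Their comparison concerns mixing times, which may be infinite here. We also use the classical idea of bounding increments of square-root densities by entropy \cite{DV,EK}, and the conditioning argument of Marton \cite{Marton}.

Section~\ref{sec:pre} defines the model and its distance to the behavior, and Section~\ref{sec:motiv} relates them to the linear theory. The guarantees are proved in Section~\ref{sec:main} and their limits in Section~\ref{sec:tight}. Section~\ref{sec:conclusion} lists what remains open.

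\textit{Notations:} All spaces are standard Borel, all sets and maps are measurable, and logarithms are natural. For probability laws $q$ and $\nu$, $\KL(q\|\nu)$ is the relative entropy and $\dH(q,\nu):=(\int(\sqrt{\rmd q}-\sqrt{\rmd\nu})^2)^{1/2}$ is the Hellinger distance. We write $q\le M\nu$ if $q(\calA)\le M\nu(\calA)$ for every set $\calA$. For real random variables, $\langle\varphi,\psi\rangle:=\E[\varphi\psi]$ and $\|\varphi\|:=\langle\varphi,\varphi\rangle^{1/2}$. The Euclidean norm is $|\cdot|$, a Gaussian law is $\calN(m,\Sigma)$, and $w(a:b):=(w(a),\ldots,w(b))$.

\section{Problem Setup and Preliminaries}\label{sec:pre}

Let the data be generated by
\begin{equation}\label{eq:sys}
\begin{aligned}
s(t+1)&=F_t(s(t),v(t)),\\
w(t)&=G_t(s(t),v(t)),\qquad t\ge -N,
\end{aligned}
\end{equation}
where $s(-N),v(-N),v(-N+1),\ldots$ are independent under a probability measure $\bbP$. The recorded sample $w(t)$ is typically an input-output pair $(u(t),y(t))$. The state $s(t)$ comprises the plant and the controller or signal generator of the experiment. The noise $v(t)$ comprises disturbances, measurement errors, and random excitation. In particular, measurement errors may be fed back to the plant. Nothing else is assumed about \eqref{eq:sys}.

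Fix a memory $N\ge1$, and for $t\ge0$ define the \emph{window}
\[
\chi(t):=w(t-N:t-1).
\]
Let $\pi_t$ be its law, and let $P_t(\cdot\,|\,\chi)$ be a conditional law of $w(t)$ given $\chi(t)=\chi$. We call $P_t$ the \emph{stochastic input-output representation} of \eqref{eq:sys}. It is the model at which one-step maximum-likelihood fitting aims when the model class is unrestricted. The data are \emph{stationary} if the law of $w(t-N:t)$ does not depend on $t$, in which case we write $\pi$ and $P$.

A \emph{simulation} is any random sequence $\hat w(t)$, $t\ge-N$, with values in the same space as $w(t)$. Its window is $\hat\chi(t):=\hat w(t-N:t-1)$, with law $q_t$. The simulation is \emph{exact} if, given its entire past,
\begin{equation}\label{eq:exact}
\hat w(t)\sim P_t(\cdot\,|\,\hat\chi(t)),\qquad t\ge0.
\end{equation}
The initial law $q_0$ is arbitrary. For a general simulation, let $\hat P_t$ be the conditional law of $\hat w(t)$ given $\hat\chi(t)$, and put
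\begin{equation}\label{eq:Vkappa}
\begin{aligned}
V(t)&:=\KL(q_t\|\pi_t),\\
\kappa(t)&:=\int \KL\big(\hat P_t(\cdot\,|\,\chi)\,\big\|\,P_t(\cdot\,|\,\chi)\big)\,q_t(\rmd\chi).
\end{aligned}
\end{equation}
The error $\kappa(t)$ accounts both for an imperfect model and for inputs that are drawn differently than in the experiment. It vanishes for an exact simulation.

A simulation cannot be expected to track a given trajectory of an unstable or chaotic plant. We ask instead whether its window is distributed like a window of the true system, started from \emph{some} random state.

\begin{definition}\label{def:beh}
For $t\ge K\ge N$, the \emph{stochastic behavior} $\frB_K(t)$ consists of the laws of $\chi(t)$ obtained by restarting \eqref{eq:sys} at time $t-K$ from a random state that is independent of $v(t-K:t-1)$ and whose law is absolutely continuous with respect to that of $s(t-K)$. The \emph{distance to the behavior} is
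\[
\Delta_K(t):=\inf_{\nu\in\frB_K(t)}\dH(q_t,\nu).
\]
A set $\calA$ of windows is \emph{$(K,\delta)$-rare} if $\nu(\calA)\le\delta$ for all $t\ge K$ and all $\nu\in\frB_K(t)$.
\end{definition}

The basic case is $K=N$. The Hellinger distance dominates the total variation distance. Hence a small $\Delta_N(t)$ means that the simulated window passes, with almost the same probability, every test that the true system passes from all states. Examples are tests of the plant equations up to the noise level, and tests of the whiteness of the measurement errors. A larger $K$ also includes properties that the system needs $K$ steps to establish, such as reaching a target.

We use the following standard facts \cite{PW}. Relative entropy is jointly convex and obeys the chain rule. Neither $\KL$ nor $\dH$ increases when the same map is applied to both arguments. Applying the last fact to an indicator function gives
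\begin{equation}\label{eq:rare}
\sqrt{q_t(\calA)}\le\sqrt\delta+\Delta_K(t),\qquad t\ge K,
\end{equation}
for every $(K,\delta)$-rare set $\calA$.

\section{Motivation}\label{sec:motiv}

We first explain why $P_t$ is the nonlinear counterpart of the minimum-norm predictor. Take a controllable and observable LTI plant of order at most $N$, and let $\calB_N$ be the subspace of its input-output trajectories of length $N$. Draw the initial state and the inputs independently from $\calN(0,\lambda I)$, and record every input and output with additive white noise of law $\calN(0,I)$. The noise-free window has covariance $\lambda\Sigma_t$ with $\im(\Sigma_t)=\calB_N$.

Let $\Gamma$ be a linear map that sends each window in $\calB_N$ to the next sample under zero input. Then $P_t(\cdot\,|\,\chi)$ is Gaussian, its covariance does not depend on $\chi$, and its mean satisfies
\begin{equation}\label{eq:limit}
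\Gamma\lambda\Sigma_t(\lambda\Sigma_t+I)^{-1}\chi\ \to\ \Gamma\Pi\chi\quad\text{as }\lambda\to\infty,
\end{equation}
where $\Pi$ is the orthogonal projector onto $\calB_N$. The limit is exact on $\calB_N$ and vanishes on its orthogonal complement. It is therefore the Moore-Penrose predictor $Y_{\mathrm f}\mathrm H^\dagger$ of \cite{Lee}, evaluated at zero current input.

For a nonlinear plant there are no modes to locate, and a window far from the behavior may have many competing explanations. The model can switch among them at every step, so it is not evident that it ever settles on one. By construction, $q_0=\pi_0$ implies $q_t=\pi_t$, but this says nothing about an unlikely initial window. Waiting for $q_t$ to approach $\pi_t$ is no remedy, as the next example shows.

\subsection{A Bistable Example}

Let $w(t)=s+\sigma\varepsilon(t)$, where the constant state $s=\pm1$ is uniform and $\varepsilon$ is standard white Gaussian noise. The sum of a window has the wrong sign with probability at most $e^{-N/(2\sigma^2)}$. Start an exact simulation from $\pi$ conditioned on a positive sum, so that $q_t\le2\pi$ for all $t$. The probability that the sum changes sign within $T$ steps is then at most $4Te^{-N/(2\sigma^2)}$.

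Thus the model needs a time exponential in $N/\sigma^2$ to forget its initial condition. This is desirable, since the plant never forgets $s$. A useful estimate must separate this true memory from the non-minimal dynamics. For this example, Corollary~\ref{cor:global} below gives $\sum_{t\ge2N}\Delta_N(t)^2\le2N^3/\sigma^2$ from every initial window.

\section{Main Results}\label{sec:main}

The idea is to represent the law of the simulated window by a reweighting of the \emph{true} experiment. Whenever $V(t)<\infty$, define
\begin{equation}\label{eq:phi}
f_t:=\sqrt{\rmd q_t/\rmd\pi_t},\qquad \varphi_t:=f_t(\chi(t)).
\end{equation}
Note that $f_t$ is evaluated at the true window. All $\varphi_t$ are thus unit vectors in the same space $L^2(\bbP)$. We show that they can move only as far as the decrease of $V$ and the error $\kappa$ allow, and that they must move whenever the simulation is away from the behavior.

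\subsection{Dissipation Inequality}

\begin{lemma}\label{lem:step}
If $V(t)$ and $\kappa(t)$ are finite, then so is $V(t+1)$. Moreover, with $\gamma(t):=V(t)-V(t+1)+2\kappa(t)$,
\begin{equation}\label{eq:step}
\langle\varphi_t,\varphi_{t+1}\rangle\ge e^{-\gamma(t)/2},\qquad
\|\varphi_{t+1}-\varphi_t\|^2\le\gamma(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ and $\hat Q$ be the laws of $w(t-N:t)$ and $\hat w(t-N:t)$. The chain rule gives
\[
\KL(\hat Q\|Q)=V(t)+\kappa(t)<\infty.
\]
Hence $r:=\rmd\hat Q/\rmd Q$ exists. Since $q_{t+1}$ and $\pi_{t+1}$ are marginals of $\hat Q$ and $Q$, we also have $V(t+1)<\infty$.

Regard $f_t$ and $f_{t+1}$ as functions of the first and the last $N$ of these $N+1$ samples. The functions $\log f_t$, $\log f_{t+1}$, and $\log r$ are $\hat Q$-integrable, with integrals $V(t)/2$, $V(t+1)/2$, and $V(t)+\kappa(t)$. By Jensen's inequality,
\begin{align*}
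\langle\varphi_t,\varphi_{t+1}\rangle
&=\int f_tf_{t+1}\,\rmd Q\ \ge\int\frac{f_tf_{t+1}}{r}\,\rmd\hat Q\\
&\ge\exp\int\log\frac{f_tf_{t+1}}{r}\,\rmd\hat Q=e^{-\gamma(t)/2}.
\end{align*}
Finally, $\|\varphi_{t+1}-\varphi_t\|^2\le2-2e^{-\gamma(t)/2}\le\gamma(t)$.
\end{proof}

Lemma~\ref{lem:step} involves only $N+1$ consecutive samples, which is all that the model knows. The next lemma uses the true system over a longer interval.

\begin{lemma}\label{lem:tilt}
Let $t\ge K\ge N$ and $V(t-K)<\infty$. Under the probability measure $\varphi_{t-K}^2\bbP$, the law of $\chi(t)$ belongs to $\frB_K(t)$. If also $V(t)<\infty$, then
\begin{equation}\label{eq:tilt}
\Delta_K(t)\le\|\varphi_t-\varphi_{t-K}\|.
\end{equation}
\end{lemma}

\begin{proof}
Both $\varphi_{t-K}$ and $s(t-K)$ are functions of $s(-N)$ and $v(-N:t-K-1)$. Under $\varphi_{t-K}^2\bbP$, the noise $v(t-K:t-1)$ therefore keeps its law and stays independent of $s(t-K)$. The new law of $s(t-K)$ is absolutely continuous with respect to the old one. As $K\ge N$, the window $\chi(t)$ is generated by \eqref{eq:sys} from $s(t-K)$ and $v(t-K:t-1)$. Its law $\nu$ is thus in $\frB_K(t)$.

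Under $\varphi_t^2\bbP$, the same window has law $q_t$ by \eqref{eq:phi}. Hence $\dH(q_t,\nu)\le\dH(\varphi_t^2\bbP,\varphi_{t-K}^2\bbP)=\|\varphi_t-\varphi_{t-K}\|$.
\end{proof}

\begin{theorem}\label{thm:main}
For every system \eqref{eq:sys}, every simulation, and all $T\ge K\ge N$,
\begin{equation}\label{eq:main}
\sum_{t=K}^{T}\Delta_K(t)^2\le K^2\Big(V(0)+2\sum_{t=0}^{T-1}\kappa(t)\Big).
\end{equation}
In particular, an exact simulation with $V(0)<\infty$ satisfies $\sum_{t\ge N}\Delta_N(t)^2\le N^2V(0)$, and hence $\Delta_N(t)\to0$.
\end{theorem}

\begin{proof}
We may assume that the right hand side is finite. Then $V(0),\ldots,V(T)$ are finite by Lemma~\ref{lem:step}. By \eqref{eq:tilt} and the Cauchy-Schwarz inequality,
\[
\Delta_K(t)^2\le K\sum_{k=t-K}^{t-1}\|\varphi_{k+1}-\varphi_k\|^2.
\]
When we sum over $t$, each $k\in\{0,\ldots,T-1\}$ occurs at most $K$ times. By \eqref{eq:step}, the left hand side of \eqref{eq:main} is therefore at most
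\[
K^2\sum_{k=0}^{T-1}\gamma(k)=K^2\Big(V(0)-V(T)+2\sum_{k=0}^{T-1}\kappa(k)\Big).
\]
Since $V(T)\ge0$, the claim follows.
\end{proof}

The gain in \eqref{eq:main} does not depend on the plant, its dimension, or the noise. If $V(0)<\infty$ and $\kappa(t)\le\bar\kappa$ for all $t$, then
\begin{equation}\label{eq:average}
\limsup_{T\to\infty}\frac1T\sum_{t=N}^T\Delta_N(t)^2\le2N^2\bar\kappa.
\end{equation}
Model errors may accumulate along the behavior, so that $q_t$ drifts far from $\pi_t$. By \eqref{eq:average}, they do not accumulate in the time-averaged distance to the behavior.

\begin{remark}\label{rem:linear}\upshape
Theorem~\ref{thm:main} contains the linear phenomenon. In the LTI setting of Section~\ref{sec:motiv}, let $q_0$ be $\pi_0$ translated by a vector $m_0$. For an exact simulation, $q_t$ is then $\pi_t$ translated by some $m_t$, and $V(0)=\frac12m_0^\top(\lambda\Sigma_0+I)^{-1}m_0$. Under every law in $\frB_N(t)$, the component orthogonal to $\calB_N$ is standard Gaussian. Thus
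\[
\Delta_N(t)^2\ge2\big(1-e^{-\dist(m_t,\calB_N)^2/8}\big).
\]
Insert this in \eqref{eq:main}, let $\lambda\to\infty$, scale $m_0$ to zero, and let $T\to\infty$. By \eqref{eq:limit}, the zero-input Moore-Penrose recursion satisfies
\[
\sum_{t\ge N}\dist(m_t,\calB_N)^2\le2N^2\dist(m_0,\calB_N)^2.
\]
The non-minimal modes are the eigenvalues of this recursion modulo $\calB_N$, so they are stable. For controllable single-output plants, stable or not, this recovers the stability assertion of \cite[Theorem~1]{Lee}.\qed
\end{remark}

\subsection{Recovery Time}

For a set $\calA$ of windows, define
\begin{align*}
S_T&:=\#\{t\in\{K,\ldots,T\}:\hat\chi(t)\in\calA\},\\
\tau&:=\inf\{t\ge0:\hat\chi(t)\notin\calA\}.
\end{align*}
If $\calA$ is $(K,\delta)$-rare, then \eqref{eq:rare}, \eqref{eq:main}, and Minkowski's inequality give, for every simulation and $T\ge K$,
\begin{equation}\label{eq:count}
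\sqrt{\E S_T}\le\sqrt{\delta T}+K\Big(V(0)+2\sum_{t=0}^{T-1}\kappa(t)\Big)^{1/2}.
\end{equation}
To obtain tail bounds, we treat conditioning on an event as a model error.

\begin{lemma}\label{lem:cond}
Consider an exact simulation with $q_0\le M\pi_0$, and an event of probability $p>0$ that is determined by $\hat w(-N:T-1)$. For the simulation conditioned on this event, the quantities \eqref{eq:Vkappa} satisfy
\[
V(0)+2\sum_{t=0}^{T-1}\kappa(t)\le\log(M/p^2).
\]
\end{lemma}

\begin{proof}
The relative entropy of the conditioned law of $\hat w(-N:T-1)$ with respect to the original one is $\log(1/p)$. By the chain rule, it is the sum of a term $D_0\ge0$ for the initial window and one term for each $t\in\{0,\ldots,T-1\}$. The term for $t$ compares the conditioned law of $\hat w(t)$, given the entire past, with $P_t(\cdot\,|\,\hat\chi(t))$. By convexity it is at least $\kappa(t)$. Thus $\sum_{t<T}\kappa(t)\le\log(1/p)-D_0$. Moreover, $q_0\le M\pi_0$ gives $V(0)\le D_0+\log M$. The claim follows from these two bounds.
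\end{proof}

\begin{theorem}\label{thm:recovery}
Let $\calA$ be $(K,\delta)$-rare, and consider an exact simulation with $q_0\le M\pi_0$.
\begin{enumerate}
\item For $T\ge K$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\sqrt{S_T}\le\sqrt{\delta T}+K\sqrt{\log(M/\eta^2)}.
\]
\item For every $T\ge1$,
\begin{equation}\label{eq:rate}
\Pr[\tau>T]\le e\sqrt M\Big(\cos\frac{\pi}{K+1}+2\sqrt\delta\Big)^{T}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the inequality in 1) fails with probability $p>\eta$, and condition on its failure. For the conditioned simulation, $\sqrt{\E S_T}$ exceeds the stated bound. By \eqref{eq:count} and Lemma~\ref{lem:cond}, it is also at most $\sqrt{\delta T}+K\sqrt{\log(M/p^2)}$, which is smaller. This contradiction proves 1).

For 2), let $p:=\Pr[\tau>T]>0$. Define $\varphi_0,\ldots,\varphi_T$ by \eqref{eq:phi} for the simulation conditioned on $\tau>T$. We may choose the densities so that $\varphi_t=0$ unless $\chi(t)\in\calA$. Lemmas~\ref{lem:step} and~\ref{lem:cond} yield
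\begin{equation}\label{eq:prod}
\prod_{t=0}^{T-1}\langle\varphi_t,\varphi_{t+1}\rangle\ge p/\sqrt M.
\end{equation}
Let $\psi_t:=\varphi_t$ if $\chi(t+K)\notin\calA$, and $\psi_t:=0$ otherwise. The first part of Lemma~\ref{lem:tilt} gives $\|\varphi_t-\psi_t\|^2\le\delta$, so that
\[
\langle\varphi_t,\varphi_{t+1}\rangle\le\langle\psi_t,\psi_{t+1}\rangle+2\sqrt\delta.
\]
By construction, $\psi_t\psi_{t+K}=0$ whenever $t+K\le T$. On every sample path, the sequence $\psi_0,\ldots,\psi_T$ therefore has at most $K$ consecutive nonzero terms.

The adjacency matrix of a path with $k$ vertices has largest eigenvalue $2\cos(\pi/(k+1))$, which is the constant of Fej\'er's inequality \cite{Fejer}. Applying this to each block of nonzero terms gives
\[
\sum_{t=0}^{T-1}\psi_t\psi_{t+1}\le\rho\sum_{t=0}^T\psi_t^2,\qquad \rho:=\cos\frac{\pi}{K+1}.
\]
Taking expectations, we obtain $\sum_{t<T}\langle\varphi_t,\varphi_{t+1}\rangle\le(T+1)(\rho+2\sqrt\delta)$. By the inequality of arithmetic and geometric means, the product in \eqref{eq:prod} is at most $(1+1/T)^T(\rho+2\sqrt\delta)^T$. This proves \eqref{eq:rate}.
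\end{proof}

For quantized signals, Theorem~\ref{thm:recovery} applies to any single initial window $\chi_0$ of positive probability, with $M=1/\pi_0(\{\chi_0\})$. The recovery time depends on this probability only through its logarithm.

\subsection{Implications for Data-Driven Modeling and Control}\label{subsec:impl}

With noise-free data, a window outside the behavior has $V(0)=\infty$, and Theorem~\ref{thm:main} is silent. This agrees with the freedom to place the non-minimal modes anywhere \cite[Lemma~2]{Lee}. The role of noise is to make the storage finite.

\begin{assumption}\label{assum}
The samples are $w(t)=z(t)+\sigma\varepsilon(t)\in\R^d$ with $\sigma>0$. Here $v(t)=(v'(t),\varepsilon(t))$, the noise $\varepsilon(t)\sim\calN(0,I)$ is independent of $v'(t)$, and $z(t)$ is a function of $(s(t),v'(t))$ with values in a compact set $\calZ$ of diameter $R$.
\end{assumption}

The noise $\varepsilon$ may come from the sensors or be added on purpose. Under Assumption~\ref{assum}, we take for $P_t(\cdot\,|\,\chi)$ a conditional law of $z(t)$ on $\calZ$, convolved with $\calN(0,\sigma^2I)$.

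\begin{corollary}\label{cor:global}
Under Assumption~\ref{assum}, an exact simulation from any initial window satisfies, for every $K\ge N$,
\begin{equation}\label{eq:global}
\sum_{t\ge N+K}\Delta_K(t)^2\le\frac{K^2NR^2}{2\sigma^2}.
\end{equation}
\end{corollary}

\begin{proof}
The laws $q_N$ and $\pi_N$ are those of $\hat w(0:N-1)$ and $w(0:N-1)$. In both sequences, the conditional law of each sample given the preceding ones is a mixture of the laws $\calN(z,\sigma^2I)$, $z\in\calZ$. By joint convexity, the relative entropy between two such mixtures is at most $R^2/(2\sigma^2)$. The chain rule gives $V(N)\le NR^2/(2\sigma^2)$. Now apply Theorem~\ref{thm:main} with the time origin moved to $N$.
\end{proof}

For a geometric reading, let $\calB_N$ be a set containing all noise-free windows $z(t-N:t-1)$. It may be a self-intersecting surface or a fractal. By Gaussian concentration, the set
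\[
\{\chi:\dist(\chi,\calB_N)>\sigma(\sqrt{dN}+r)\},\qquad r>0,
\]
is $(N,e^{-r^2/2})$-rare. By \eqref{eq:rare} and \eqref{eq:global}, the expected number of visits to it during any $T$ steps from time $2N$ on is at most $2Te^{-r^2/2}+N^3R^2/\sigma^2$.

\begin{remark}\label{rem:finite}\upshape
Corollary~\ref{cor:global} applies to a model computed from finitely many data. Extend a record $w^{\rmd}(1:L)$ periodically, and let \eqref{eq:sys} replay it from a uniformly random position with added noise $\sigma\varepsilon(t)$. Then
\begin{gather*}
P(\cdot\,|\,\chi)=\sum_{i=1}^{L}g_i(\chi)\,\calN(w^{\rmd}(i),\sigma^2I),\\
g_i(\chi)\propto\exp\big(-|\chi-w^{\rmd}(i-N:i-1)|^2/(2\sigma^2)\big).
\end{gather*}
This is a kernel estimate of the transition law, as used in the Markov bootstrap \cite{Rajarshi}. The set $\frB_N(t)$ consists of the laws of a random recorded window plus white noise, and \eqref{eq:global} does not depend on $L$. If the record is one period of a periodic trajectory, all of these windows are trajectories of the plant. Otherwise, for $L\ge N$, the extension adds $N-1$ spliced windows.\qed
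\end{remark}

We turn to control. For stationary data with $w=(u,y)$, factor
\[
P(\rmd u,\rmd y\,|\,\chi)=P^u(\rmd u\,|\,\chi)\,P^y(\rmd y\,|\,\chi,u).
\]
The nonlinear version of the extended state-space representation in \cite{Lee} has state $\hat\chi(t)$, free input $\hat u(t)$, and output
\begin{equation}\label{eq:extended}
\hat y(t)\sim P^y(\cdot\,|\,\hat\chi(t),\hat u(t)).
\end{equation}
In the linear single-output case, the minimum-norm representation inherits stabilizability from the plant \cite[Proposition~2]{Lee}. Here it inherits what the controller of the experiment achieves.

\begin{corollary}\label{cor:stab}
Let the data be stationary and satisfy Assumption~\ref{assum}. Suppose that, from every state, \eqref{eq:sys} has its window in a set $\calT$ after $K\ge N$ steps with probability at least $1-\delta$. Apply the feedback $\hat u(t)\sim P^u(\cdot\,|\,\hat\chi(t))$ to \eqref{eq:extended}. Then, for every initial window and $T\ge K$, the expected number of times $t\in\{N+K,\ldots,N+T\}$ with $\hat\chi(t)\notin\calT$ is at most $2\delta T+K^2NR^2/\sigma^2$.
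\end{corollary}

\begin{proof}
The closed loop is an exact simulation, and the complement of $\calT$ is $(K,\delta)$-rare. By \eqref{eq:rare}, its probability under $q_t$ is at most $2\delta+2\Delta_K(t)^2$. Sum over $t$ and use \eqref{eq:global}.
\end{proof}

The controller of the experiment may have arbitrarily long memory, and $N$ may be smaller or larger than the lag of the plant.

Since \eqref{eq:sys} may be time-varying, Theorems~\ref{thm:main} and~\ref{thm:recovery} also apply to a plant driven by any fixed input sequence. In general, $P_t$ then depends on inputs that precede the window. In the following case it does not, and one model serves all input sequences.

\begin{proposition}\label{prop:open}
Consider a time-invariant plant with a finite input set, driven by independent and identically distributed (i.i.d.) noise. Suppose that a law $\mu$ of its state is invariant under every input value. Collect data from an initial state of law $\mu$, with i.i.d.\ inputs of full support that are independent of this state and of the noise. Then, for every fixed sequence $\bar u(t)$, $t\ge-N$, the model \eqref{eq:extended} with $\hat u=\bar u$ is an exact simulation of the plant started from $\mu$ and driven by $\bar u$.
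\end{proposition}

\begin{proof}
In both experiments, the plant state at time $t-N$ has law $\mu$ and is independent of the inputs and the noise from time $t-N$ on. The law of $y(t-N:t)$ under $\bar u$ is therefore its law in the data conditioned on $u(t-N:t)=\bar u(t-N:t)$. Conditioning further on $y(t-N:t-1)$ gives $P^y$.
\end{proof}

\section{Tightness and the Effect of Feedback}\label{sec:tight}

We show that the bounds above cannot be substantially improved, and that they fail under general feedback. All examples come from one construction, in which a window can reveal that a sensor has failed but not when.

Let $N\ge2$ and $\delta\in(0,1)$. A hidden \emph{phase} $j(t)\in\{1,\ldots,N\}$ starts uniformly and advances cyclically. An output $b(t)$ equals $0$ when $j(t)<N$. When $j(t)=N$, it equals $1$ unless the sensor fails and returns $0$, which happens independently with probability $\delta$.

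Each example specifies a \emph{label} $\ell(t)$, taking values in $\R$ or in a finite set, and we fix an injection $\iota$ of these values into the circle $\R/\Z$. A second output is
\begin{equation}\label{eq:mask}
a(t)=\iota(\ell(t+1))-\sum_{k=1}^{N-1}a(t-k)\ \in\R/\Z.
\end{equation}
The $N-1$ initial values of \eqref{eq:mask} are independent and uniform. The \emph{driving variables} are the phases, the labels, and all variables used to define the labels. The driving variables, the failures, and the initial values of \eqref{eq:mask} form three independent groups.

By \eqref{eq:mask}, the $a$-entries of $\chi(t)$ sum to $\iota(\ell(t))$, so the label can be read from the window. Let $\calA$ be the set of windows whose $b$-entries are all zero.

\begin{lemma}\label{lem:mask}
From every state at time $t-N$, the event $\chi(t)\in\calA$ has probability $\delta$. Furthermore, this event, the vector $a(t-N+1:t-1)$, and the collection of driving variables are mutually independent.
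\end{lemma}

\begin{proof}
Each window contains exactly one instant with phase $N$, and it lies in $\calA$ precisely when the sensor fails at that instant. This has probability $\delta$ given the driving variables, and also given the state at time $t-N$. Next, condition on the driving variables and the failures. Then \eqref{eq:mask} updates the last $N-1$ values of $a$ by an automorphism of $(\R/\Z)^{N-1}$ followed by a translation. These values therefore remain uniform.
\end{proof}

When $w=(b,a)$, a window $\chi(t)\in\calA$ is equivalent to the pair $(\ell(t),a(t-N+1:t-1))$. By Lemma~\ref{lem:mask}, an exact simulation thus evolves in $\calA$ as follows. It draws $(j(t),\ell(t+1))$ from the conditional law given only the current label, and it stays in $\calA$ unless the drawn phase is $N$.

\begin{theorem}\label{thm:tight}
Let $N\ge2$ and $\delta\in(0,1)$. Each of the following occurs for some system with stationary data, an $(N,\delta)$-rare set, and an exact simulation with $q_0\le M\pi$.
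\begin{enumerate}
\item $M=1/\delta$, and $\Pr[\tau>T]\ge\frac12\big(\cos\frac{\pi}{N+1}\big)^T$ for all $T\ge0$.
\item Given that $N$ is even and $1\le h\le e^N/N$,
\[
h\le V(0)=\log M\le h+5+\log(1/\delta)
\]
and $\Pr[\tau>2^{-16}hN^2]\ge3/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
The two choices of label are analyzed in the Appendix.
\end{proof}

By 1), the constant $\cos(\pi/(K+1))$ in \eqref{eq:rate} cannot be lowered for $K=N$. In 2), take $\delta=1/4$. Then \eqref{eq:rare} gives $\Delta_N(t)>1/3$ for $N\le t\le2^{-16}hN^2$. For large even $N$, the term $N^2V(0)$ in \eqref{eq:main} is therefore attained up to an absolute constant, for values of $V(0)$ ranging from constant to exponential in $N$.

The gain from $\kappa$ is optimal in order as well. Condition the simulation in 1) on $\tau>T$. Then $\Delta_N(t)\ge1-\sqrt\delta$ for $N\le t\le T$, whereas Lemma~\ref{lem:cond} gives
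\[
V(0)+2\sum_{t<T}\kappa(t)\le\log(4/\delta)+O(T/N^2).
\]

Finally, we consider feedback. The non-minimal modes of a linear model are uncontrollable, so no controller can destabilize them. Nonlinear non-minimal dynamics can be controllable.

\begin{theorem}\label{thm:trap}
Let $N\ge2$ and $\delta\in(0,1)$. There exist a plant and an experiment as in Proposition~\ref{prop:open}, a set $\calA$, and an initial law $q_0\le(N^2/\delta)\pi$ with the following properties.
\begin{enumerate}
\item Under every controller and from every state, the window formed by the next $N$ samples of the plant lies in $\calA$ with probability $\delta$.
\item Under every fixed sequence $\hat u(0),\hat u(1),\ldots$, the model \eqref{eq:extended} satisfies, for all $T\ge1$,
\[
\Pr[\tau>T]\le\frac{eN}{\sqrt\delta}\Big(\cos\frac{\pi}{N+1}+2\sqrt\delta\Big)^T.
\]
\item Under a certain static feedback from $\hat\chi(t)$ to $\hat u(t)$, the same model satisfies $\Pr[\tau>T]\ge1-2^{1-N}T$.
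\end{enumerate}
\end{theorem}

\begin{proof}
Let the input take values in $\{1,\ldots,N\}$, with addition modulo $N$. Add a third output $c(t)$, i.i.d.\ and uniform on the same set, so that $y=(b,a,c)$. The label is the unordered set
\[
\ell(t+1):=\{j(t+1),\ u(t)+c(t-N)\}.
\]
The plant state is $(j(t),a(t-N+1:t-1),c(t-N:t-1))$. Its uniform law is invariant under every input value, by the argument of Lemma~\ref{lem:mask}. Collect data from this law with i.i.d.\ uniform inputs. Property 1) holds because the input does not affect $b$.

The label $\ell(t)$ is formed from $j(t)$ and $u(t-1)+c(t-N-1)$, and $c(t-N-1)$ is not part of $\chi(t)$. These two variables are thus independent and uniform given $u(t-N:t)$ and $c(t-N:t-1)$. By Lemma~\ref{lem:mask} and symmetry, given $\chi(t)\in\calA$ and $u(t)$, the phase $j(t)$ is uniform on the set $\ell(t)$. Within $\calA$, the model \eqref{eq:extended} therefore draws a phase $J_t$ uniformly from its current label and moves to the label
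\begin{equation}\label{eq:next}
\{J_t+1,\ \hat u(t)+\hat c(t-N)\}.
\end{equation}
It can leave $\calA$ only if $J_t=N$.

Let $q_0$ be $\pi$ conditioned on the window being in $\calA$ and having label $\{1\}$. This event has probability $\delta/N^2$, also conditionally on the inputs in the window. Conditioning on those inputs, we obtain 2) from Proposition~\ref{prop:open} and \eqref{eq:rate}.

For 3), note that $\hat c(t-N)$ is still part of $\hat\chi(t)$, and apply $\hat u(t)=1-\hat c(t-N)$. The label \eqref{eq:next} becomes $\{J_t+1,1\}$. Hence $J_0=1$, and until $N$ is reached, a fair coin decides whether $J_{t+1}=J_t+1$ or $J_{t+1}=1$. Reaching $N$ requires $N-1$ consecutive advances. By the union bound, this occurs within $T$ steps with probability at most $2^{1-N}T$.
\end{proof}

For $\delta=N^{-6}$ and large $N$, recovery takes $O(N^2\log N)$ steps under every fixed input sequence, but at least of order $2^N$ steps under feedback. It is known that a policy can exploit errors in a learned model \cite{exploit}. The model in Theorem~\ref{thm:trap} has no estimation error, and the data excite every input. The controller exploits only the sample that the model is about to forget.

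\section{Conclusions}\label{sec:conclusion}

The stability of the non-minimal modes of the minimum-norm predictor reflects a general dissipation property. When the optimal finite-memory predictor is simulated by sampling from an initial law of finite relative entropy, the law of its window approaches the behavior of the system. The total squared distance is at most $N^2$ times that entropy, and this order is optimal. The property holds for the input law of the experiment and degrades gradually with the relative entropy of a change in that law. It can fail under general feedback.

Two restrictions should be kept in mind. The error $\kappa(t)$ is averaged over the simulated windows, so a small training loss alone does not bound it. Also, for nonlinear systems the results concern sampled simulations, and not the iteration of the conditional mean. It would be useful to know which parametric estimators keep $\kappa(t)$ small, and which nonlinear plants exclude the feedback effect of Theorem~\ref{thm:trap}.

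\appendix[Proof of Theorem~\ref{thm:tight}]

We use $w=(b,a)$ and the description of the exact simulation that follows Lemma~\ref{lem:mask}. Put $i(j):=\min\{j,N+1-j\}$. In both examples the state has a time-invariant law, so the data are stationary. The set $\calA$ is $(N,\delta)$-rare by Lemma~\ref{lem:mask}.

For 1), let $\ell(t):=i(j(t))$, and let $q_0$ be $\pi$ conditioned on $\calA$, so that $M=1/\delta$. Given the label $\ell$, the phase is $\ell$ or $N+1-\ell$ with equal probability. In the first case the next label is $i(\ell+1)$. In the second case it is $i(\ell-1)$ if $\ell>1$, while $\ell=1$ means that phase $N$ has been drawn.

Until phase $N$ is drawn, the label is therefore distributed as the image under $i$ of a simple symmetric random walk. This walk starts uniformly on $\{1,\ldots,N\}$ and is killed when it leaves that set. Its transition matrix has the eigenvector $x_j=\sin(j\pi/(N+1))\in(0,1]$, with eigenvalue $\rho=\cos(\pi/(N+1))$. Starting from $j$, it survives $T$ steps with probability at least $\rho^Tx_j$. Since $\sum_jx_j\ge\sum_jx_j^2=(N+1)/2$, we obtain 1).

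For 2), let $N=2n$. Let $\xi$ be a constant hidden state, exponentially distributed with mean one and independent of the phase. Define
\[
\ell(t):=\xi-\frac{N}{i(j(t))},\qquad \omega_i:=e^{-N/i},\qquad \Omega:=\sum_{i=1}^n\omega_i.
\]
The terms with $i\ge N/4$ give $\Omega\ge Ne^{-4}/4$. Let $q_0$ be $\pi$ conditioned on the window being in $\calA$ and having label at least $h$. This event has probability $\delta e^{-h}\,2\Omega/N$, which lies between $\delta e^{-h-5}$ and $e^{-h}$. Taking $M$ as its reciprocal gives the bounds on $V(0)=\log M$.

Given any label $\ell\ge0$, the phase equals $j$ with probability $\omega_{i(j)}/(2\Omega)$, which does not depend on $\ell$. As long as the simulation stays in $\calA$ with a nonnegative label, the drawn phases can thus be taken from an i.i.d.\ sequence. Put $d_i:=N/(i(i+1))$. For $1\le i<n$, the increment $X$ of the label is $d_i$ with probability $\omega_i/(2\Omega)$ and $-d_i$ with probability $\omega_{i+1}/(2\Omega)$. Otherwise it is zero.

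Since $\omega_i=\omega_{i+1}e^{-d_i}$, we have $0\le\omega_{i+1}-\omega_i\le\omega_{i+1}d_i$. With $x:=N/(i+1)$, we also have $d_i\le2x^2/N$, and hence
\[
\omega_{i+1}d_i^2\le4x^4e^{-x}/N^2\le2^{10}e^{-4}/N^2.
\]
It follows that
\[
\max\{|\E X|,\ \E X^2\}\le\frac1\Omega\sum_{i=1}^{n-1}\omega_{i+1}d_i^2\le\frac{2^{11}}{N^2}.
\]

Let $T:=\lfloor2^{-16}hN^2\rfloor$. Each of the first $T$ partial sums of the i.i.d.\ increments has mean at least $-h/32$ and variance at most $h/32$. By Kolmogorov's maximal inequality, some partial sum deviates from its mean by $h/2$ or more with probability at most $1/(8h)\le1/8$. The probability that phase $N$ occurs among the first $T$ draws is at most
\[
\frac{T\omega_1}{2\Omega}\le2^{-15}e^4hNe^{-N}\le2^{-15}e^4<\frac18.
\]
Outside these two events, the label remains nonnegative and the simulation remains in $\calA$ through time $T$. Therefore $\Pr[\tau\ge T+1]\ge3/4$, which proves 2).

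\end{document}
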